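# How Many Comparisons Complete a Clustering? A Staircase Threshold for Block Models with an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact community recovery in the stochastic block model when the learner may also ask an oracle whether two vertices share a community. Mazumdar and Saha (2017) asked how far such queries move the recovery threshold, and conjectured that it moves linearly with the budget. We show that the dependence is a staircase. Consider $k$ equally likely communities with edge probabilities $a\ln n/n$ and $b\ln n/n$, and let $J=(a-b)\ln(a/b)/k$. For every $J\ne1$, the optimal number of adaptive queries is $(1-1/\lceil 1/J\rceil+o(1))\,n$. We also determine the value at $J=1$. Every rate above the optimum is attained in polynomial time, and below it the success probability of every algorithm tends to zero. The results extend to queries on $s\ge2$ vertices. Outside an exceptional set of parameters they also extend to general block models, where the rate is given by a finite linear program.

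**Index Terms.** Active clustering, same-cluster queries, stochastic block model, exact recovery, side information.

## 1 Introduction

Similarity data can often cluster most of a dataset correctly without clustering all of it. When every item matters, an expert must remove the remaining errors. The expense of this step depends on how many items have to be checked, which may be far more than the number that are wrong. This article determines that expense for the standard probabilistic model of a similarity graph.

In the symmetric stochastic block model, $n$ vertices are assigned at random to $k$ communities. A pair is joined with probability $a\ln n/n$ inside a community and $b\ln n/n$ across communities. Exact recovery from the graph alone is possible if $|\sqrt a-\sqrt b|>\sqrt k$ and impossible if the inequality is reversed [1]–[3]. Mazumdar and Saha [4] added a same-cluster oracle and asked how much it changes this threshold. On heuristic grounds they conjectured that, for $a>b$, a budget of $Q$ queries changes it to
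$$\sqrt a-\sqrt b\ \ge\ \sqrt k\,\Big(1-\frac{Q}{nk}\Big).\tag{1}$$
At these edge densities, their general theorems give an upper bound of $O(n)$ queries and, for worst-case community sizes, a lower bound of $\Omega(n/\log n)$. Neither locates the threshold.

Gadde et al. [5] studied two communities with an oracle that reveals labels. Under a condition on $a$ and $b$, they showed that querying a sublinear number of vertices with small degree margin suffices, and they proved a polynomial lower bound. Passive information about labels is treated in [6], and an oracle that reports neighborhoods in [7]. Closest to our scheme is the work of Mazumdar and Pal [8], in which there is no graph. For two clusters of unequal sizes, they save order $n/\log n$ same-cluster queries by clustering separate groups of items, and they prove a converse of the same order. Queries that return the partition of several items were introduced in [9]. Lahouti, Kostina and Hassibi [10] apply them to disjoint batches of unlabeled items, and we use this form of query as well.

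Our answer is governed by the divergence
$$J=\frac{(a-b)\ln(a/b)}{k}.\tag{2}$$
Informally, a vertex whose neighborhood is typical of one community belongs to another with probability about $n^{-J}$. If $J<1$, many such vertices exist and nothing in the graph singles them out. Almost every vertex must then appear in a query. However, it need not be compared with a vertex of known label. Connect $r$ vertices of the same tentative label by $r-1$ queries. If all answers are positive, the group is wrong only when all its members are wrong, which has probability about $n^{-rJ}$. Once $rJ>1$, every such group can be trusted, and one query per group is saved.

We prove three results.

1. A batch algorithm based on this observation recovers the communities exactly, however its batches are selected from the graph, provided that each passes a likelihood test (Theorem 1).
2. For general block models, outside an exceptional set of parameters, the optimal query rate is given by a linear program that packs labeled trees. The converse covers all adaptive algorithms (Theorem 2).
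3. For the symmetric model, we obtain the rate in closed form for all parameters, including the corners of the staircase (Theorem 3). This answers the question of [4] and replaces (1).

Several tools have earlier origins. Refining a rough clustering through degree profiles is standard [2], [3]. Likelihood thresholds for accepting a decision, and confirmation steps governed by a Kullback–Leibler divergence, are classical in coding theory [11], [12]. At the corners we use the fact that Gaussian variables can be coupled to have a constant sum, known as complete mixability [13].

Section 2 sets up the problem, and Sections 3, 4 and 5 present the three results. Section 6 evaluates the rates in examples, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Overview

The learner knows the model parameters and observes a graph $G$ on $[n]$. A *query* is a set of at most $s$ vertices. The oracle returns the partition of that set into communities, without naming them. Thus $s=2$ gives same-cluster queries. The learner may be randomized and adaptive, and it *succeeds* if it outputs the true partition of $[n]$.

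Throughout, $L=\ln n$, and all parameters other than $n$ are fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one.

### 2.2 Data Set: Block Model

Let $k\ge2$, let $p$ be a positive probability vector on $[k]$, and let $B$ be a symmetric $k\times k$ matrix with positive entries and distinct rows. The labels $\sigma_v$ are independent with law $p$. Given $\sigma$, each edge $uv$ is present independently with probability $B_{\sigma_u\sigma_v}L/n$. Define
$$D_{ij}=\sum_{l=1}^k p_l\Big(B_{il}\ln\frac{B_{il}}{B_{jl}}-B_{il}+B_{jl}\Big).$$
Then $D_{ii}=0$, and $D_{ij}>0$ for $i\neq j$. In the *symmetric model*, $p$ is uniform and $B$ has entries $a$ on the diagonal and $b\ne a$ elsewhere. In that case $D_{ij}=J$ for all $i\ne j$.

For a labeling $\rho\in[k]^n$, let $w(\rho)$ be the joint probability of $\rho$ and the observed graph. Call $\rho$ *balanced* if each label $l$ occurs $p_ln\pm n^{2/3}$ times. The *profile* $d^\rho_v\in\mathbb Z^k$ counts the neighbors of $v$ with each label under $\rho$. The evidence that a profile gives for label $i$ against label $j$ is
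$$\lambda_{ij}(d)=\sum_{l=1}^k\Big(d_l\ln\frac{B_{il}}{B_{jl}}-p_l(B_{il}-B_{jl})L\Big)=-\lambda_{ji}(d).$$

**Lemma 1.** *Fix $M$. Suppose that $G$ has maximum degree at most $L^2$, that $\rho$ is balanced, and that $\rho'$ agrees with $\rho$ outside a set $X$ of at most $M$ vertices. Then*
$$\ln\frac{w(\rho)}{w(\rho')}=\sum_{v\in X}\lambda_{\rho_v\rho'_v}(d_v^\rho)+O(1),$$
*where the constant depends only on $p$, $B$ and $M$.*

For $\rho_v=i$, define the normalized score
$$y_v^\rho=\Big(\frac{\lambda_{ij}(d_v^\rho)-D_{ij}L}{\sqrt L}\Big)_{j\ne i}.$$
Call $v$ *regular for $\rho$* if $\|y_v^\rho\|_\infty\le L^{1/6}$. Equivalently, $|\lambda_{ij}(d^\rho_v)-D_{ij}L|\le L^{2/3}$ for all $j$.

**Lemma 2.** *W.h.p., $\sigma$ is balanced, $G$ has maximum degree at most $L^2$, and all but $o(n)$ vertices are regular for $\sigma$. The empirical law of $y_v^\sigma$ over the vertices of label $i$ converges weakly, in probability, to a centered Gaussian law. In the symmetric model this is the law $\gamma$ of*
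$$\frac{\ln(a/b)}{\sqrt k}\big(\sqrt a\,\xi_0-\sqrt b\,\xi_j\big)_{j=1}^{k-1},$$
*where $\xi_0,\dots,\xi_{k-1}$ are independent standard normal variables. In particular, $\gamma$ has a density.*

*Proof.* Both lemmas are proved in Appendix A. ∎

### 2.3 Query Efficiency

A number $\alpha$ is *achievable* if some algorithm makes at most $\alpha n$ queries and succeeds w.h.p. The *optimal query rate* $R_s$ is the infimum of the achievable numbers. To prove achievability it suffices to bound the number of queries w.h.p., since an algorithm can be stopped when its budget runs out.

### 2.4 Query Scheme: Trees and Their Aliases

A *query tree* $T$ consists of $t\ge0$ queries of size exactly $s$ that form a connected hypergraph on a set $X$ of $1+(s-1)t$ vertices, together with a labeling $c:X\to[k]$. A single labeled vertex is a query tree. For $s=2$, query trees are ordinary trees with labeled vertices. Let $m_i(T)$ be the number of vertices with label $i$.

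An *alias* of $T$ is a labeling $c'\ne c$ of $X$ that gives the same answer to every query of $T$. Cyclically shifting the labels always produces one. The *distance* of $T$ is
$$\delta(T)=\min_{c'\text{ alias of }T}\ \sum_{v\in X}D_{c(v)c'(v)}.$$
A tree is *pure* if $c$ is constant. By connectivity, the aliases of a pure tree are constant. A pure tree of label $i$ therefore has distance $|X|\min_{j\ne i}D_{ij}$.

The number of trees of distance greater than one that can be packed into the data, per vertex, is
$$\nu_{>}=\sup\Big\{\sum_{T:\,\delta(T)>1}x_T\ :\ x_T\ge0,\ \ \sum_{T:\,\delta(T)>1}x_T\,m_i(T)\le p_i\ \text{ for all } i\Big\}.\tag{3}$$
Here $T$ ranges over isomorphism types. Define $\nu_{\ge}$ in the same way with $\delta(T)\ge1$.

**Lemma 3.** *Both programs reduce to finite linear programs, and their $k$ constraints are tight at an optimum. Moreover, $\nu_>=\nu_\ge$ unless $1$ is a nonnegative integer combination of the $D_{ij}$. In particular, for any $(p,B)$, equality holds in the model $(p,uB)$ for all but countably many $u>0$.*

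*Proof.* See Appendix A. ∎

## 3 Query Scheme with Certified Batches

The algorithm first computes tentative labels $\tau$ from a small seed set $S$. A *batch* is a query tree whose vertices lie outside $S$ and whose labeling is $\tau$. A batch on the vertex set $X$ is *certified* if
$$\sum_{v\in X}\lambda_{\tau_v c'(v)}(d_v^\tau)\ \ge\ L+L^{1/3}\qquad\text{for every alias }c'.\tag{4}$$
This condition can be checked before any query of the batch is asked. Write $\theta_i=(p_lB_{il})_{l\in[k]}$, and note that these $k$ vectors are distinct.

> **Algorithm 1: Certified Batch Scheme**
>
> 1. Let $S$ be the first $\lceil nL^{-1/4}\rceil$ vertices. Partition $S$ by comparing each vertex with one member of each class found so far. If fewer than $k$ classes appear, stop. Otherwise name the classes so that their empirical proportions, and their edge densities multiplied by $n/L$, are closest to $(p,B)$. This defines $\tau$ on $S$.
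> 2. For $v\notin S$, count its neighbors in each seed class and divide by $L^{3/4}$. Let $\tau_v$ be the index of the nearest $\theta_i$.
> 3. Select vertex-disjoint certified batches and ask their queries.
> 4. If all answers in a batch agree with $\tau$, accept its tentative labels.
> 5. Label every other vertex outside $S$ by comparing it with one seed of each class.

A *symmetry* of the model is a permutation of $[k]$ that preserves $p$ and $B$. Applying one to $\sigma$ changes neither the partition nor the weight $w$.

**Lemma 4.** *There is a constant $C$ such that w.h.p., after a symmetry is applied to $\sigma$, the following hold.*

*(i) $\tau=\sigma$ on $S$, and $\tau$ differs from $\sigma$ on $o(n)$ vertices.*

*(ii) Every $v\notin S$ has at most $CL^{1/4}$ neighbors $u$ with $\tau_u\ne\sigma_u$.*

*Consequently, the statements of Lemma 2 about regularity and empirical laws also hold for $\tau$ on $[n]\setminus S$.*

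Step 3 is left open because the best selection depends on the model. Correctness does not depend on it.

**Theorem 1.** *Fix $M$. Suppose that Step 3 selects certified batches of at most $M$ vertices each, by any rule based on $G$ and $\tau$. Let $Q_0$ be the total number of their queries, and let $U$ be the number of vertices outside $S$ that belong to no batch. Then w.h.p. Algorithm 1 succeeds and makes at most $Q_0+kU+o(n)$ queries.*

*Proof.* Lemma 4 and Theorem 1 are proved in Appendix B. ∎

## 4 The Optimal Query Rate

An adaptive algorithm could examine the whole graph and build query patterns quite unlike our batches. The next lemma lets us bound all such algorithms at once. A labeling is *consistent* with a family of queries if it gives the same answers as $\sigma$.

**Lemma 5.** *Let $\omega_n\to\infty$. Suppose that w.h.p. every family of at most $\alpha n$ queries of size exactly $s$ satisfies*
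$$\sum_{\rho\text{ consistent}}w(\rho)\ \ge\ \omega_n\,w(\sigma).$$
*Then every algorithm making at most $\alpha n$ queries has success probability $o(1)$.*

If few queries are asked, many components of the query hypergraph are small trees. Program (3) limits how many of these can have large distance, and each of the others supplies a competing labeling. This gives the following theorem.

**Theorem 2.** *Consider any block model $(p,B)$ and any $s\ge2$.*

*(i) Every $\alpha>(1-\nu_>)/(s-1)$ is achieved by Algorithm 1 in polynomial time.*

*(ii) If $\alpha<(1-\nu_\ge)/(s-1)$, every algorithm making at most $\alpha n$ queries has success probability $o(1)$.*

*In particular, outside the exceptional set of Lemma 3,*
$$R_s=\frac{1-\nu_>}{s-1}\qquad\text{queries/vertex}.$$

With two communities, the shape of a tree plays no role.

**Corollary 1.** *If $k=2$, then $\delta(T)=m_1(T)D_{12}+m_2(T)D_{21}$. For $s=2$, program (3) is therefore a fractional bin covering problem: items of sizes $D_{12}$ and $D_{21}$, in proportions $p_1$ and $p_2$, are divided into as many groups as possible of total size greater than one.*

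*Proof.* Lemma 5, Theorem 2 and Corollary 1 are proved in Appendix C. ∎

## 5 The Symmetric Model

### 5.1 Batch Selection

In the symmetric model, pure trees suffice. Let
$$r=\min\{\,1+(s-1)t\ :\ t\in\mathbb Z_{\ge0},\ \ (1+(s-1)t)\,J\ge1\,\}.\tag{5}$$
If $rJ>1$, any $r$ regular vertices with the same tentative label can form a certified batch.

If $rJ=1$, condition (4) is decided by fluctuations of order $\sqrt L$. For $r\ge2$, we group vertices of high score with vertices of low score so that the fluctuations nearly cancel. For $r=1$ no cancellation is available, and the rate depends on the limiting fraction of vertices that are certified on their own:
$$\beta=\Pr\Big\{\sqrt a\,\xi_0>\sqrt b\max_{1\le j<k}\xi_j\Big\}.$$

### 5.2 Performance Analysis

**Theorem 3.** *In the symmetric model, for all $k,s\ge2$ and all positive $a\ne b$,*
$$R_s=\begin{cases}\dfrac{1}{s-1}\Big(1-\dfrac1r\Big), & J\ne1,\\[2ex] \dfrac{1-\beta}{s}, & J=1.\end{cases}$$
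*Every larger rate is achieved by Algorithm 1 in polynomial time. At every smaller rate, the success probability of any algorithm tends to zero. In particular, $R_2=1-1/\lceil1/J\rceil$ for $J\ne1$.*

Fixing the budget instead of the model gives the threshold sought in [4].

**Corollary 2.** *Suppose that $\alpha n$ same-cluster queries are allowed, where $0<\alpha<1$ and $1/(1-\alpha)$ is not an integer. Exact recovery is possible if*
$$\frac{(a-b)\ln(a/b)}{k}\ >\ \frac{1}{\lfloor 1/(1-\alpha)\rfloor},$$
*and impossible if the strict reverse inequality holds. If $\alpha\ge1$, it is possible for all $a\ne b$.*

*Proof.* Theorem 3 and Corollary 2 are proved in Appendix D. ∎

Thus budgets of $0.01n$ and $0.49n$ give the same threshold, $J=1$. The threshold falls to $1/2$ when the budget passes $n/2$, to $1/3$ when it passes $2n/3$, and so on.

For comparison with (1), the inequality between the logarithmic and arithmetic means gives $J>4(\sqrt a-\sqrt b)^2/k$. At $\sqrt a-\sqrt b=\sqrt k/2$ the optimal rate is therefore zero, whereas (1) calls for $kn/2$ queries.

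**Remark 1.** When $J<1$, a vertex in no query is a tree of distance less than one. The proof of Theorem 2(ii) then shows that an algorithm fails w.h.p. if it always leaves a fixed positive fraction of the vertices unqueried. A scheme in which every query contains one of $o(n)$ class representatives therefore has rate at least $1/(s-1)$. The factor $1-1/r$ in Theorem 3 comes from comparing unverified vertices with one another.

## 6 Performance Evaluation

Table 1 evaluates Theorem 3 for $k=2$ and $b=1$. In every row, exact recovery from the graph alone is impossible.

**Table 1.** Optimal numbers of queries per vertex.

| $a$ | $J$ | $R_2$ | $R_3$ | $R_4$ |
|---|---|---|---|---|
| 3 | 1.099 | 0 | 0 | 0 |
| 2.5 | 0.687 | 1/2 | 1/3 | 1/4 |
| 2 | 0.347 | 2/3 | 1/3 | 1/4 |
| 1.5 | 0.101 | 9/10 | 5/11 | 3/10 |

Whenever $1/s\le J<1$, the rate is $1/s$, so the oracle sees each vertex about once. At $J=1$ and $k=2$ we have $\beta=1/2$ and $R_2=1/4$, halfway between the neighboring steps.

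In asymmetric models it can be better to ask queries whose expected answer is negative. Take
$$p=(\tfrac12,\tfrac12),\qquad B=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad s=2.$$
Then $D_{12}\approx0.648$ and $D_{21}\approx0.451$. A pure tree of distance at least one needs two vertices of label 1 or three of label 2. Pure batches thus give the rate $1-\frac14-\frac16=\frac7{12}$.

A pair with different labels has distance $D_{12}+D_{21}=\ln3>1$, while single vertices have distance less than one. Hence $\nu_>=\nu_\ge=1/2$ and $R_2=1/2$. The optimal scheme pairs vertices that it believes to be in different communities.

## 7 Concluding Remarks

We determined how a linear budget of same-cluster queries changes the exact recovery threshold of the symmetric block model. Once queries are available, a Kullback–Leibler divergence takes the place of the Hellinger-type quantity that governs recovery from the graph alone. The threshold moves in steps because a batch contains a whole number of vertices. In general block models, the same reasoning leads to a packing problem for labeled trees.

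The results concern the leading term for fixed, known parameters, and the error terms in our proofs decay slowly. Several questions remain. (1) We have not determined the lower-order terms, which decide what happens at a budget of exactly $R_sn$. (2) For asymmetric models in the exceptional set of Lemma 3, the two bounds of Theorem 2 may differ. (3) Algorithm 1 detects errors first and repairs them afterwards, and we do not know the optimal rate when all queries must be submitted together. (4) Growing $k$ and oracles that make mistakes are not covered.

## Appendix A: Proofs of Section 2

### A.1 Proof of Lemma 1

Put $q_{ij}=B_{ij}L/n$. Then
$$\ln w(\rho)=\sum_v\ln p_{\rho_v}+\sum_{uv\in E(G)}\ln\frac{q_{\rho_u\rho_v}}{1-q_{\rho_u\rho_v}}+\sum_{u<v}\ln(1-q_{\rho_u\rho_v}).$$
In the difference $\ln w(\rho)-\ln w(\rho')$, the prior terms and the pairs inside $X$ contribute $O(1)$. Pairs disjoint from $X$ cancel.

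Fix $v\in X$ with $\rho_v=i$ and $\rho'_v=j$. The edges from $v$ to the complement of $X$ contribute
$$\sum_l\big(d^\rho_{v,l}+O(1)\big)\Big(\ln\frac{B_{il}}{B_{jl}}+O(L/n)\Big)=\sum_l d^\rho_{v,l}\ln\frac{B_{il}}{B_{jl}}+O(1),$$
by the degree bound. Since $\rho$ is balanced, the corresponding pairs in the last sum contribute
$$\sum_l\big(p_ln+O(n^{2/3})\big)\Big(-\frac{(B_{il}-B_{jl})L}{n}+O(L^2/n^2)\Big)=-\sum_lp_l(B_{il}-B_{jl})L+o(1).$$
Summing over $v\in X$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Chernoff bounds and a union bound give balance and the degree bound.

Condition on a balanced $\sigma$, and let $\sigma_v=i$. The coordinates of $d_v^\sigma$ are independent binomial variables. The $l$th has mean and variance $\theta_{il}L+o(1)$, where $\theta_{il}=p_lB_{il}$. By the central limit theorem, $(d_v^\sigma-\theta_iL)/\sqrt L$ converges in law to $N(0,\operatorname{diag}\theta_i)$, uniformly over such $\sigma$ and $v$.

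Since $\lambda_{ij}$ is affine and $\lambda_{ij}(\theta_iL)=D_{ij}L$, the score $y_v^\sigma$ is a fixed linear image of this vector. In the symmetric model, $\lambda_{ij}(d)=(d_i-d_j)\ln(a/b)$, which gives $\gamma$. Its covariance is a positive multiple of $a\mathbf 1\mathbf 1^{\top}+bI$ and is nonsingular.

For $u\ne v$, the scores $y_u^\sigma$ and $y_v^\sigma$ depend on disjoint sets of pairs, apart from $uv$. That edge is present with probability $O(L/n)$. Hence, for bounded continuous $\phi$, the covariance of $\phi(y_u^\sigma)$ and $\phi(y_v^\sigma)$ is $O(L/n)$. Chebyshev's inequality shows that the empirical average of $\phi$ converges in probability to its Gaussian expectation.

Finally, weak convergence implies that the fraction of scores outside a box of radius $L^{1/6}\to\infty$ tends to zero in probability. ∎

### A.3 Proof of Lemma 3

For each $i$, fix a pure tree $P_i$ of label $i$ with $\delta(P_i)>1$, and let $M_i$ be its size. In a feasible solution, any tree with $m_i(T)\ge M_i$ can be replaced by $P_i$. This preserves feasibility and the objective. Thus only trees with at most $\sum_iM_i$ vertices are needed, and there are finitely many.

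If constraint $i$ had slack, we could increase $x_{P_i}$. So all constraints are tight at an optimum.

Every $\delta(T)$ is a nonnegative integer combination of the $D_{ij}$. If $1$ is not such a combination, the two programs coincide. Replacing $B$ by $uB$ multiplies each $D_{ij}$ by $u$, so each combination equals $1$ for at most one $u$. ∎

## Appendix B: Proofs of Section 3

### B.1 Proof of Lemma 4

W.h.p., seed class $l$ has $(p_l+o(1))|S|$ vertices. Given such sizes, the number of edges within a seed class, or between two of them, is binomial with mean of order $n\sqrt L$. The empirical parameters in Step 1 are therefore within $o(1)$ of $(p,B)$ w.h.p., under the true naming. A permutation that is not a symmetry moves $(p,B)$ by a fixed positive distance. So w.h.p. the chosen naming differs from the true one by a symmetry, which we apply to $\sigma$.

Condition on $\sigma$ and $G[S]$ with these properties. For $v\notin S$, the number of neighbors in seed class $l$ is binomial with mean $(\theta_{\sigma_vl}+o(1))L^{3/4}$. The $\theta_i$ are distinct, so a Chernoff bound gives a constant $c>0$ with
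$$\Pr\{\tau_v\ne\sigma_v\}\le e^{-2cL^{3/4}}$$
for large $n$. By Markov's inequality, the set $W=\{v:\tau_v\ne\sigma_v\}$ has size at most $ne^{-cL^{3/4}}$ w.h.p. This proves (i).

The set $W$ lies outside $S$ and is determined by $\sigma$ and the edges that meet $S$. Condition on these as well. The edges outside $S$ remain independent with their original probabilities. For $v\notin S$ and $h=\lceil4L^{1/4}/c\rceil$, the probability that $v$ has at least $h$ neighbors in $W$ is at most
$$\Big(|W|\max_{i,j}B_{ij}\,\frac Ln\Big)^h\le e^{-chL^{3/4}/2}\le n^{-2}.$$
A union bound proves (ii).

For $v\notin S\cup W$, part (ii) gives $\|y_v^\tau-y_v^\sigma\|_\infty=O(L^{-1/4})$. Also $|S\cup W|=o(n)$. Lemma 2 holds simultaneously for the finitely many images of $\sigma$ under symmetries. The limiting empirical laws are therefore unchanged, and the regularity statement follows from them as before. ∎

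### B.2 Proof of Theorem 1

Condition on $G$, on $\sigma|_S$, and on any random choices of the algorithm. This fixes $\tau$ and all the batches. It also determines whether the maximum degree is at most $L^2$, whether $k$ seed classes appear, and whether their naming is correct up to a symmetry. These events hold w.h.p., so assume them and apply that symmetry to $\sigma$.

Since $w$ is invariant under symmetries, the conditional law of $\sigma$ is proportional to $w$ on
$$\Omega=\{\rho\in[k]^n:\rho|_S=\tau|_S\}.$$
Let $\Gamma\subseteq\Omega$ consist of the balanced $\rho$ for which every $v\notin S$ has at most $CL^{1/4}$ neighbors $u$ with $\rho_u\ne\tau_u$. By Lemmas 2 and 4, the unconditional probability that $\sigma\notin\Gamma$ is $o(1)$.

Fix a batch with vertex set $X$ and an alias $c'$. For $\rho\in\Gamma$ with $\rho|_X=c'$, let $\rho'\in\Omega$ be obtained by resetting the labels on $X$ to $\tau$. Lemma 1, the definition of $\Gamma$, and (4) give
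$$\begin{aligned}
\ln\frac{w(\rho)}{w(\rho')}&=\sum_{v\in X}\lambda_{c'(v)\tau_v}(d_v^\rho)+O(1)\\
&=-\sum_{v\in X}\lambda_{\tau_vc'(v)}(d_v^\tau)+O(L^{1/4})\ \le\ -L-\tfrac12L^{1/3}
\end{aligned}$$
for large $n$. For fixed $X$ and $c'$, the map $\rho\mapsto\rho'$ is injective. The conditional probability that $\sigma\in\Gamma$ and $\sigma|_X=c'$ is therefore at most $n^{-1}e^{-L^{1/3}/2}$.

An accepted batch is wrong only if its true labeling is an alias. There are at most $n$ batches, each with at most $k^M$ aliases, and Step 5 makes no errors. The probability of failure is thus at most
$$k^Me^{-L^{1/3}/2}+o(1)=o(1).$$

It remains to count queries. Step 1 uses at most $k|S|=o(n)$, and Step 3 uses $Q_0$. Each rejected batch contains a vertex with $\tau_v\ne\sigma_v$. By Lemma 4(i), the rejected batches contain $o(n)$ vertices in total w.h.p. Step 5 therefore uses at most $kU+o(n)$ queries. ∎

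## Appendix C: Proofs of Section 4

### C.1 Proof of Lemma 5

We may enlarge every query to size exactly $s$, since the original answer can be read from the new one. Fix the random choices of the algorithm.

For each graph $G$, divide the labelings into classes according to the transcript they produce. By induction on the queries, the class of $\sigma$ is exactly the set of labelings consistent with the queries asked on $(\sigma,G)$. The output is constant on each class, and at most $k!$ labelings induce that output partition.

On the event in the hypothesis, $w(\sigma)$ is at most $1/\omega_n$ times the total weight of its class. The weights of all classes, over all graphs, sum to one. So the probability that this event holds and the algorithm succeeds is at most $k!/\omega_n$. The complement of the event has probability $o(1)$. Both bounds are uniform in the random choices. ∎

### C.2 Proof of Theorem 2

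*(i)* Let $x$ be a finitely supported optimal solution of (3), let $M$ bound the sizes of its trees, and fix $\varepsilon>0$. By Lemmas 2 and 4, w.h.p. there are $(p_i+o(1))n$ vertices outside $S$ that have tentative label $i$ and are regular for $\tau$. From these we can form $\lfloor(1-\varepsilon)x_Tn\rfloor$ copies of each $T$, all disjoint.

For each copy, the left side of (4) is at least $\delta(T)L-ML^{2/3}$. Since $\delta(T)>1$, all copies are certified for large $n$.

The constraints are tight, so $\sum_Tx_T|T|=1$, where $|T|$ is the number of vertices. Hence $U\le\varepsilon n+O(1)$ and
$$Q_0\le n\sum_Tx_T\frac{|T|-1}{s-1}=n\,\frac{1-\nu_>}{s-1}.$$
Apply Theorem 1 with $\varepsilon$ sufficiently small. The solution $x$ does not depend on $n$, and all steps take polynomial time.

*(ii)* Write $\alpha=(1-\nu_\ge-\varepsilon)/(s-1)$ with $\varepsilon>0$. Assume that $\sigma$ is balanced, that the degree bound holds, and that only $o(n)$ vertices are not regular for $\sigma$. This holds w.h.p. by Lemma 2. Consider any family of $Q\le\alpha n$ queries of size $s$, viewed as a hypergraph on $[n]$ labeled by $\sigma$.

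A component with $m$ vertices and $t$ queries satisfies $m-(s-1)t\le1$, with equality exactly when it is a query tree. Summing over components shows that the number of tree components is at least
$$n-(s-1)Q\ \ge\ (\nu_\ge+\varepsilon)n.$$
Put $M=\lceil4/\varepsilon\rceil$, and discard three kinds of tree components.

- Those of distance at least one. Their type counts, divided by $n$, satisfy the constraints defining $\nu_\ge$ with $p_i+n^{-1/3}$ in place of $p_i$. After rescaling, we see that there are at most $(\nu_\ge+o(1))n$ of them.
- Those with more than $M$ vertices. There are at most $\varepsilon n/4$.
- Those containing a vertex that is not regular. There are $o(n)$.

For large $n$, at least $\varepsilon n/2$ components remain. There are finitely many tree types with at most $M$ vertices, so the remaining components have distance at most $1-\eta$ for a fixed $\eta>0$.

For each remaining component, let $\rho$ equal an alias attaining its distance on that component, and equal $\sigma$ elsewhere. These labelings are distinct and consistent. By Lemma 1 and regularity, each satisfies
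$$\frac{w(\rho)}{w(\sigma)}\ \ge\ \exp\big(-(1-\eta)L-ML^{2/3}-O(1)\big).$$
Their total weight is at least $n^{\eta-o(1)}w(\sigma)$, uniformly over the family of queries. Lemma 5 completes the proof. ∎

### C.3 Proof of Corollary 1

With two labels, a labeling that gives the same answer as $c$ to a query either agrees with $c$ on all its vertices or disagrees on all of them. By connectivity, the only alias of a tree exchanges the two labels everywhere. This gives the formula for $\delta(T)$. For $s=2$, every nonzero pair $(m_1,m_2)$ of nonnegative integers is realized by a tree. ∎

## Appendix D: Proofs of Section 5

### D.1 Proof of Theorem 3 When $rJ>1$

A cyclic shift of the labels shows that $\delta(T)\le|T|J$, with equality for pure trees. Every tree with $\delta(T)\ge1$ therefore has at least $r$ vertices. Adding the constraints gives $\nu_\ge\le1/r$, and pure trees of size $r$ attain this value. Thus $\nu_\ge=1/r$ for every $J$, and Theorem 2(ii) gives the claimed converse for all $J\ne1$.

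If $rJ>1$, the same trees show that $\nu_>=1/r$, and Theorem 2(i) gives achievability.

### D.2 Proof of Theorem 3 When $rJ=1$ and $r\ge2$

Only achievability remains. Since $rJ=1$, a pure batch on $r$ vertices is certified exactly when every coordinate of $\sum_vy_v^\tau$ is at least $L^{-1/6}$. Fix $\varepsilon>0$ and a tentative label, and let $N$ be the number of vertices outside $S$ with that label.

Let $Z$ and $Z'$ be independent with law $\gamma$, and define
$$Y_h=Z\cos\frac{2\pi h}{r}+Z'\sin\frac{2\pi h}{r},\qquad h=1,\dots,r.$$
Each $Y_h$ has law $\gamma$, and $\sum_hY_h=0$ because $r\ge2$. Let $\gamma_\eta$ be the law of $Z+\eta\mathbf 1$. Since $\gamma$ has a density, we can fix $\eta>0$ so that $\gamma_\eta$ and $\gamma$ are within total variation distance $\varepsilon$.

Divide $\mathbb R^{k-1}$ into half-open cubes of side $\eta/2$. For a tuple of cubes $\mathbf A=(A_1,\dots,A_r)$, let
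$$\mu(\mathbf A)=\Pr\{Y_h+\eta\mathbf 1\in A_h\text{ for all }h\}.$$
Suppose that $\mu(\mathbf A)>0$ and $y_h\in A_h$ for all $h$. Comparing with a realization of the $Y_h$ in this event gives $y_h\ge Y_h+(\eta/2)\mathbf 1$ coordinatewise. Hence $\sum_hy_h\ge(r\eta/2)\mathbf 1$. For large $n$, any $r$ vertices whose scores lie in $A_1,\dots,A_r$ therefore form a certified batch.

Choose finitely many tuples of positive mass, with total mass at least $1-\varepsilon$. Plan $\lfloor\mu(\mathbf A)N/r\rfloor$ batches for each. The number of vertices this plan requires from a cube $A$ is at most
$$\frac Nr\sum_{h=1}^r\Pr\{Y_h+\eta\mathbf 1\in A\}=N\gamma_\eta(A).$$
By Lemma 4, w.h.p. each of the finitely many cubes involved contains $(\gamma(A)+o(1))N$ scores. The total shortage is thus at most
$$N\sum_A\big(\gamma_\eta(A)-\gamma(A)\big)_++o(N)\le(\varepsilon+o(1))N.$$
Canceling at most one planned batch for each missing vertex makes the plan feasible. At most $((r+1)\varepsilon+o(1))N$ vertices are then left out.

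Doing this for every label gives
$$U\le((r+1)\varepsilon+o(1))\,n,\qquad Q_0\le\frac nr\cdot\frac{r-1}{s-1}.$$
The cubes and tuples do not depend on $n$, so the selection takes polynomial time. Theorem 1, with $\varepsilon$ sufficiently small, proves achievability.

### D.3 Proof of Theorem 3 When $J=1$

By the symmetry of centered Gaussian laws, $\beta$ is the $\gamma$-measure of the positive orthant, whichever sign $\ln(a/b)$ has. The boundary of the orthant has measure zero, and $L^{-1/6}\to0$.

For achievability, Lemma 4 shows that w.h.p. $(\beta+o(1))n$ vertices outside $S$ have all coordinates of $y_v^\tau$ at least $L^{-1/6}$. Each is a certified batch with no queries. Divide the other regular vertices outside $S$ into pure batches of size $s$, each with one query. The left side of (4) is then at least $sL-sL^{2/3}$, so these batches are certified. We obtain $U=o(n)$ and $Q_0\le(1-\beta+o(1))n/s$, and Theorem 1 applies.

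For the converse, Lemma 2 shows that w.h.p. $(1-\beta+o(1))n$ vertices $v$ have a label $j\ne\sigma_v$ with
$$\lambda_{\sigma_vj}(d_v^\sigma)\le L-L^{1/3}.$$
Any family of at most $(1-\beta-\varepsilon)n/s$ queries misses at least $\varepsilon n/2$ of these vertices, for large $n$. Changing the label of one missed vertex to its $j$ gives a consistent labeling. By Lemma 1, its weight is at least $n^{-1}e^{L^{1/3}-O(1)}w(\sigma)$. The total weight of these labelings is at least $(\varepsilon/2)e^{L^{1/3}-O(1)}w(\sigma)$, and Lemma 5 applies. This completes the proof of Theorem 3. ∎

### D.4 Proof of Corollary 2

Let $m=\lfloor1/(1-\alpha)\rfloor$. Since $1/(1-\alpha)$ is not an integer,
$$1-\frac1m<\alpha<1-\frac1{m+1}.$$
If $J>1/m$ and $J\ne1$, then $\lceil1/J\rceil\le m$, so $R_2<\alpha$. If $J=1>1/m$, then $m\ge2$ and $R_2\le1/2<\alpha$. If $J<1/m$, then $\lceil1/J\rceil\ge m+1$, so $R_2>\alpha$. Finally, $R_2<1$ for all $a\ne b$. Each claim now follows from Theorem 3. ∎
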